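# Two Views or Polylogarithmically Many: Inference on an Attenuation Constant from Finitely Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many projections are needed to estimate the strength $\theta$ of an attenuation of known positive shape when the source is unknown. We prove that, outside a discrete set of strengths, every consistency condition among finitely many projections is a sum of conditions on pairs. Hence either two of the projections already carry information on $\theta$, and we obtain a Bernstein–von Mises theorem with explicit variance, or the efficient information vanishes for every source. For constant attenuation on a surface, the first case requires a Killing field. For equally spaced parallel beams and an analytic shape in the second case, the parametric rate needs at least $(\log n)^c$ projections, and $C\log n$ suffice.

## 1 Introduction

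Let $\chi$ be a known function on a surface, and let $K_\theta$ be the X-ray transform with attenuation $\theta\chi$ or $i\theta\chi$. We observe
$$Y^{(n)}=K_\theta f+n^{-1/2}\dot W, \tag{1}$$
where $\dot W$ is white noise and both the scalar $\theta$ and the source $f$ are unknown.

Magra and van der Vaart [10] prove a Bernstein–von Mises (BvM) theorem for $\theta$ when all lines through a disc are observed, under a condition that ensures identifiability and positive information. Their general theory does not require that $f$ be recovered, and this suggests a question. A scanner records finitely many *views*, that is, one-parameter families of rays. These never determine $f$. How many are needed for $\theta$?

Information on $\theta$ comes from the consistency conditions that the data satisfy whatever the source. Our main result, Theorem 2.1, finds all of them for any finite number of views and all $\theta$ outside a discrete set: they are generated by conditions involving two views. Theorem 2.2 derives the efficient information and a BvM theorem. When no pair of views has a condition, Theorem 4.1 shows that $N$ parallel views locate $\theta$ to a precision between $e^{-N^\kappa}$ and $e^{-cN}$.

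For a continuum of views, consistency conditions are due to Natterer [12] and Novikov [13], and identification of the attenuation is studied in [6, 15, 16]. For constant attenuation and parallel beams there are pairwise conditions [1], which have been used for attenuation correction [11]. The closest work is that of Huber, Clackdoyle and Desbat [8]. They characterise the conditions for two general views and show that two exponential fan beams have none. They note that $N$ views may satisfy further conditions and leave that case untreated. We show that such conditions do occur, but only at isolated strengths.

Several of our tools are borrowed. The reduction to a finite-dimensional system is Abel's method from web geometry [14]. The commutator argument is modelled on the involutivity of characteristic varieties [4]. The lower bound combines Hörmander's argument for oscillatory integrals [7] with a determinant method from scattering theory [3], and the upper bound discretises a condition of Natterer. Unlike the proofs in [2, 10], our BvM proof integrates out the Gaussian prior exactly, and it needs no least favourable direction.

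Section 2 states the general results. Section 3 applies them to constant and compactly supported attenuations, and Section 4 to a growing number of parallel beams. Section 5 contains the remaining proofs.

## 2 Main Results

### 2.1 Views and Consistency Conditions

Let $D$ be an open subset of a Riemannian surface, with $\overline D$ diffeomorphic to a closed disc. The source lives in $D$. All geometric data, including the real function $\chi$, are smooth near $\overline D$. A *view* consists of:

- a unit vector field $X_j$ whose integral curves are geodesics;
- a submersion $p_j$ whose level sets in $D$ are these curves (in particular, they are connected);
- a real optical depth $A_j$ with $X_jA_j=\chi$.

We take $N\ge2$ views. Any two are assumed either *transversal* at every point of $\overline D$, or *opposite*, meaning $X_k=-X_j$. Put
$$K_{\theta,j}f(p)=\int_{D\cap\{p_j=p\}}f\,e^{-zA_j}\,ds,\qquad z=\iota\theta .$$
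Here either $\iota=1$ and functions are real, as in emission tomography, or $\iota=i$ and functions are complex, as in [10]. The operator $K_\theta=(K_{\theta,j})_j$ maps $H_1=L^2(D)$ to $H_2=\bigoplus_jL^2(p_j(D))$. We regard both as real Hilbert spaces, and also use the bilinear pairing $(\psi,g)=\sum_j\int\psi_jg_j\,dp$.

By the coarea formula,
$$(\psi,K_\theta f)=\int_Df\sum_jw_j,\qquad w_j=\psi_j(p_j)\,|\nabla p_j|\,e^{-zA_j}. \tag{2}$$
The field $|\nabla p_j|X_j$ is divergence free. Thus $\psi$ annihilates the range of $K_\theta$ exactly when $w$ solves
$$\operatorname{div}(w_jX_j)+z\chi w_j=0\quad(1\le j\le N),\qquad \sum_jw_j=0. \tag{3}$$
For $z\in\mathbb C$, let $V_z$ be the space of complex $L^2_{\rm loc}$ solutions of (3). We call them *relations*.

For a transversal pair $e=\{j,k\}$ with $j<k$, define one-forms $\lambda_e,\mu_e$ by
$$\lambda_e(X_l)=\chi,\qquad \mu_e(X_l)=\operatorname{div}X_l\qquad(l=j,k).$$
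Call $e$ *compatible* if both forms are closed, and let $\mathcal E$ be the set of compatible pairs. Each $e\in\mathcal E$ gives a *pair relation* $w^e$ for every $z$. Its only nonzero components are
$$w^e_j=-w^e_k=y_e:=\exp\Big(-\int_{x_0}^x(z\lambda_e+\mu_e)\Big),$$
where $x_0\in D$ is fixed. We call $z$ *resonant* if $\{w^e:e\in\mathcal E\}$ is not a basis of $V_z$. A *discrete* set is one with no accumulation point in $\mathbb C$.

**Theorem 2.1.** *Suppose that $\chi>0$ on $\overline D$. Then the resonant values form a discrete set. This set is finite if the metric, the fields $X_j$ and $\chi$ are real-analytic.*

For parallel beams in the plane, $X_j=v_j$ is constant, so $\mu_e=0$ and $d\lambda_e(X_j,X_k)=(v_j-v_k)\cdot\nabla\chi$. A pair is then compatible exactly when $\chi$ is constant in the direction $v_j-v_k$. Two examples of this kind, both with $\mathcal E=\emptyset$, show that the qualifications in the theorem are needed.

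*Resonances occur.* Let $\chi=1/|x|$, with $0\notin\overline D$. In complex notation, $b_j=\operatorname{Im}\sqrt{\bar v_jx}$ satisfies $X_jb_j=-\chi b_j/2$. The $b_j$ span a two-dimensional space, so their $k$-th powers are linearly dependent when $k\le N-2$. Hence $z=\frac12,1,\dots,\frac{N-2}2$ are resonant.

*Positivity cannot be dropped.* On the unit disc, let $\chi=F'(x_1)+F'(x_2)$, where the smooth function $F$ vanishes on $(-\infty,3/4]$ and increases strictly afterwards. Take the four directions $(a,b)/\sqrt2$ with $a,b=\pm1$. Since $F(x_1)F(x_2)=0$ on the disc, the functions $ab\exp\{-\sqrt2z(aF(x_1)+bF(x_2))\}$ form a relation for every $z$.

### 2.2 Information and a BvM

Let $(\theta_0,f_0)$ generate the data. The efficient information is
$$\tilde i_{\theta_0,f_0}=\inf_\gamma\|\dot K_{\theta_0}f_0-K_{\theta_0}\gamma\|^2 .$$
The infimum is the same over every dense subspace of $H_1$. Let $\psi^e_\theta\in H_2$ correspond to $w^e$ through (2), and set
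$$m_e(\theta)=(\psi_\theta^e,K_{\theta_0}f_0)=\int_Df_0\,y_e\,\big(e^{\iota(\theta-\theta_0)A_j}-e^{\iota(\theta-\theta_0)A_k}\big),\qquad \Gamma_{ee'}=\big(\psi^e_{\theta_0},\overline{\psi^{e'}_{\theta_0}}\big).$$

We use a product prior $\Pi=\pi_\theta\times\pi_f$. The factor $\pi_\theta$ has a continuous positive density on a compact interval $\Theta$ with $\theta_0$ in its interior. The factor $\pi_f$ is a fixed centred Gaussian measure on $H_1$. We assume that the inclusion of its reproducing kernel Hilbert space $\mathbb H$ in $H_1$ is trace class and has dense range. An example is $\mathbb H=H^\alpha(D)$ with $\alpha>2$.

**Theorem 2.2.** *Suppose that $\iota\theta_0$ is not resonant.*

*(i) If $\mathcal E=\emptyset$, then $K_{\theta_0}$ has dense range and $\tilde i_{\theta_0,f_0}=0$ for every $f_0$. Otherwise*
$$\tilde i_{\theta_0,f_0}=\dot m(\theta_0)^*\,\Gamma^{-1}\dot m(\theta_0),\qquad \dot m_e(\theta_0)=\iota\int_Df_0\,(A_j-A_k)\,y_e .$$

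*(ii) Suppose that $f_0\in\mathbb H$, that $\dot m(\theta_0)\ne0$, and that $m(\theta)\neq0$ on $\Theta\setminus\{\theta_0\}$. Let $\eta$ be the projection of $\dot K_{\theta_0}f_0$ onto $(\operatorname{ran}K_{\theta_0})^\perp$. Then, in probability,*
$$\Big\|\Pi(\theta\in\cdot\mid Y^{(n)})-\mathcal N\Big(\theta_0+\frac{\langle\eta,\dot W\rangle}{\sqrt n\,\tilde i_{\theta_0,f_0}},\ \frac1{n\,\tilde i_{\theta_0,f_0}}\Big)\Big\|_{\rm TV}\to0 .$$

The last hypothesis in (ii) follows from $\dot m(\theta_0)\neq0$ when $\Theta$ is short enough. Both hypotheses on $m$ hold for every $\Theta$ if $\iota=1$, $f_0\ge0$ is nonzero, and $A_j>A_k$ on its support for some compatible pair.

## 3 Application to Constant and Compactly Supported Attenuations

For constant attenuation, compatibility is a symmetry of the surface.

**Corollary 3.1.** *Let $\chi=1$ on $D$. A transversal pair $\{j,k\}$ is compatible if and only if $(X_j-X_k)/|X_j-X_k|^2$ is a Killing field. If $D$ carries no nonzero Killing field, then any finite family of views has zero information, for every source and every $\theta_0$ outside a discrete set.*

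*Proof.* A unit geodesic field on a simply connected surface is a gradient, say $X_l=\nabla r_l$. In the local coordinates $s=(r_j+r_k)/2$ and $t=(r_j-r_k)/2$, with $c=|\nabla s|^2\in(0,1)$, the metric is
$$\frac{ds^2}{c}+\frac{dt^2}{1-c}.$$
Moreover $\lambda_e=ds/c$ and $\partial_t=2(X_j-X_k)/|X_j-X_k|^2$. So $\lambda_e$ is closed exactly when $\partial_tc=0$, that is, when $\partial_t$ is Killing.

In that case the two fields $c\,\partial_s\pm(1-c)\partial_t$ have the same divergence, which depends only on $s$. Hence $\mu_e$ is closed too. The last claim follows from Theorems 2.1 and 2.2. ∎

In [10], $\chi$ is a cut-off function and the prior lets the source range over the whole disc. This case can be settled directly, with no exceptional $\theta\ne0$.

**Proposition 3.2.** *Let $D$ be the unit disc and let $0\le\chi\in C_c^\infty(D)$ be nonzero. For any finite family of pairwise transversal parallel views, $\tilde i_{\theta,f}=0$ for all $\theta\ne0$ and all $f$.*

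*Proof.* Let $w\in V_z$. On an annulus $\{r<|x|<1\}$ where $\chi=0$, (3) gives $X_jw_j=0$ and $\prod_{l\ne j}X_l\,w_j=0$. The annulus is connected, so $w_j=q_j(p_j)$ on it for a single polynomial $q_j$.

Let $R_j\chi(p)$ be the integral of $\chi$ over the chord $\{p_j=p\}$. Comparing the two ends of the chord gives $q_j(p)(1-e^{-zR_j\chi(p)})=0$. Since $R_j\chi$ is continuous and nonconstant, $q_j=0$. Every chord meets the annulus, so $w=0$, and $K_\theta$ has dense range. ∎

If instead the source is known to lie in a disc on which $\chi=1$, every transversal pair of parallel views is compatible.

## 4 Application to a Growing Number of Parallel Beams

Let $D$ be the unit disc and let the body $\Omega$ be a strictly larger concentric disc. Let $\chi>0$ be real-analytic near $\overline\Omega$. For $v=(\cos\varphi,\sin\varphi)$, put
$$A(x,\varphi)=\int_0^\infty(1_\Omega\chi)(x-tv)\,dt .$$
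This function is analytic on $\Omega\times S^1$. The view at angle $\varphi_j$ has $p_j=x\cdot v_j^\perp$ and $A_j=A(\cdot,\varphi_j)$.

If $\chi$ is constant in some direction, two views suffice. Choose $v_1\ne\pm v_2$ with $v_1-v_2$ in that direction. Then (3) reduces to $dw_1=-z\lambda_ew_1$, so no value is resonant. At a point of $\partial\Omega$ where $v_1$ enters and $v_2$ exits we have $A_1=0<A_2$, so by analyticity $A_1\not\equiv A_2$ on $D$. The information is therefore positive unless $f_0$ lies in a closed hyperplane.

For all other profiles $\mathcal E=\emptyset$ for every choice of directions, and we let $N$ grow. Take $\varphi_j=2\pi j/N$ with $N\ge3$ odd. To keep the total exposure fixed, replace $K_\theta$ by $N^{-1/2}K_\theta$ in (1). For $\beta\in\mathbb N$ and $\delta>0$, the local minimax risk is
$$r_n(N)=\inf_{\hat\theta}\ \sup\big\{\mathbb E_{\theta,f}|\hat\theta-\theta|:\ |\theta-\theta_0|\le\delta,\ \|f-f_0\|_{C^\beta}\le\delta\big\}.$$

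**Theorem 4.1.** *Suppose that $\chi$ is not constant in any direction. There are $\kappa,c>0$ such that the following holds for almost every $\theta_0\in\mathbb R$.*

*(i) For every $f_0\in C_c^\infty(D)$ and every $\beta$ there is $L\ge1$, independent of $N$, with this property. Whenever $Le^{N^\kappa}|\theta-\theta_0|\le1$, some $f_\theta\in C^\infty(\mathbb R^2)$ supported in $\overline D$ satisfies*
$$K_\theta f_\theta=K_{\theta_0}f_0,\qquad \|f_\theta-f_0\|_{C^\beta}\le Le^{N^\kappa}|\theta-\theta_0| .$$

*(ii) There is a nonzero $q_{\theta_0}\in C(\overline D)$ such that, if $f_0\in C_c^\infty(D)$, $\int f_0q_{\theta_0}\ne0$ and $\delta$ is small, then uniformly in $n$ and $N$,*
$$e^{-N^\kappa}\ \lesssim\ r_n(N)\ \lesssim\ n^{-1/2}+e^{-cN}.$$

*(iii) In the setting of (ii), let $f_0\in\mathbb H$, $\Theta=[\theta_0-\delta,\theta_0+\delta]$ and $N\ge(2c)^{-1}\log n$. Then the posterior of $\theta$ contracts at rate $n^{-1/2}$.*

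The parametric rate thus requires $N\gtrsim(\log n)^{1/\kappa}$, however smooth the source, and it is attained with $N\asymp\log n$. Sources are not constrained in sign, as in [10]. We do not determine the best $\kappa$, and we do not claim a Gaussian limit in (iii).

## 5 Proofs

### 5.1 Proof of Theorem 2.1

Identify $\overline D$ with the closed unit disc. For a disc $U\subset D$, let $V_z(U)$ be the space of relations on $U$. We may assume that some pair is transversal, since otherwise $V_z=0$ for $z\ne0$.

**Lemma 5.1.** *For $z\neq0$, every $w\in V_z(U)$ is smooth, and it vanishes if its derivatives of order $\le N-2$ vanish at one point. Outside a discrete set of $z$, $\dim V_z(U)$ equals its minimum over $z\ne0$.*

*Proof.* Group the views into classes $c$, each an opposite pair or a view with no opposite. Put
$$Z_jw=\chi^{-1}\operatorname{div}(wX_j),\qquad L_c=\prod_{j\in c}(z+Z_j),\qquad W_c=\sum_{j\in c}w_j .$$
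Opposite views have opposite $Z_j$. So for $z\ne0$, the map $w\mapsto W$ is a bijection from $V_z(U)$ onto the solutions of
$$L_cW_c=0,\qquad\sum_cW_c=0. \tag{4}$$

Apply $L_c'=\prod_{c'\neq c}L_{c'}$ to the sum, and in the term $W_{c'}$ commute $L_{c'}$ to the right. This expresses $L_c'W_c$ through derivatives of $W$ of order $\le N-|c|-1$. The principal symbols of $L_c$ and $L'_c$ are coprime binary forms of degrees $|c|$ and $N-|c|$, independent of $z$. Their resultant is nonzero, so they generate all forms of degree $N-1$, with smooth coefficients.

Hence all derivatives of $W$ of order $N-1$ are combinations of lower ones. The vector $J$ of derivatives of order $\le N-2$ satisfies $dJ=\mathcal A_zJ$, with $\mathcal A_z$ smooth in $x$ and polynomial in $z$. This gives the first assertion.

Given an initial vector $a$, integrate this system along rays from the centre of $U$. The result is smooth in $x$, linear in $a$ and entire in $z$. Requiring it to be the jet of a solution of (4) imposes linear conditions on $a$ with entire coefficients. Their rank is maximal outside the zeros of one nonzero minor. ∎

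We now study large $|z|$ and put $h=1/z$. An *operator of order $\le m$* is an expression
$$Q=\sum_{|\nu|\le m}c_\nu(x,h)(h\partial)^\nu,$$
with coefficients smooth in $x$ and polynomial in $h$. Its symbol is $\sigma(Q)=\sum c_\nu(x,0)\xi^\nu$. Symbols multiply, and the commutator of operators of orders $m$ and $m'$ is $h$ times an operator of order $\le m+m'-1$.

The transport equations in (3) read $P_jw_j=0$, where
$$P_j=hX_j+\chi+h\operatorname{div}X_j .$$
In each cotangent plane, $\sigma(P_j)$ vanishes on the line $\Lambda_j=\{\xi(X_j)=-\chi\}$. Opposite views give disjoint parallel lines. Transversal views give lines meeting at the *node* $\xi_{jk}=-\lambda_{\{j,k\}}$. No three lines are concurrent, because $\chi\ne0$ and three distinct unit vectors never lie on one affine line.

For a transversal pair, let $T_{jk}=T_{kj}$ be $\prod_{l\ne j,k}P_l$ divided by the value of its symbol at $\xi_{jk}$. Then $\sigma(T_{jk})$ is $1$ at $\xi_{jk}$ and $0$ at every other node. For a relation $w$, set $u_{jk}=T_{jk}w_j$, and let $u$ be the vector of all these functions.

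**Lemma 5.2.** *Fix $x\in D$ and an operator $Q$. For small $|h|$, every relation defined near $x$ satisfies, at $x$,*
$$Qw_j=\sum_k\sigma(Q)(\xi_{jk})\,u_{jk}+O(|h||u|). \tag{5}$$
*The sum is over the views transversal to $j$, and the constant does not depend on $w$.*

*Proof.* Let $R_j=\prod_{l\ne j}P_l$. Applying $R_j$ to $\sum w_l=0$ and commuting as before gives
$$R_jw_j=h\sum_lQ_{jl}w_l, \tag{6}$$
with $Q_{jl}$ of order $\le N-2$.

Let $m\geq N-2$ bound the order of $Q$. On $\Lambda_j$, the polynomial $\sigma(R_j)$ has degree $N-1$ or $N-2$, and its zeros are simple and are exactly the nodes. Polynomial division at the point $x$ gives
$$\sigma(Q)=\sum_k\sigma(Q)(\xi_{jk})\,\sigma(T_{jk})+a\,\sigma(P_j)+b\,\sigma(R_j),$$
with $\deg a\le m$ and $\deg b\le m-N+2$. Consider
$$Q-\sum_k\sigma(Q)(\xi_{jk})T_{jk}-a(h\partial)P_j-b(h\partial)R_j .$$
Its symbol vanishes at $x$, and its coefficients of order $m+1$ do not depend on $h$. At $x$ it is therefore $h$ times an operator of order $\le m$.

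By (6) and $P_jw_j=0$, we obtain (5) with error $O(|h||w|_m)$, where
$$|w|_m=\sum_l\sum_{|\nu|\le m}|(h\partial)^\nu w_l(x)|.$$
Taking $Q=(h\partial)^\nu$ for all $|\nu|\le m$ gives $|w|_m\le C|u|+C|h||w|_m$. Hence $|w|_m\le2C|u|$ for small $|h|$. ∎

Call $x$ *regular* if each transversal pair $e$ is of one of the following types:

- (a) $d\lambda_e(x)\neq0$;
- (b) $d\lambda_e=0$ near $x$ and $d\mu_e(x)\ne0$;
- (c) $d\lambda_e=d\mu_e=0$ near $x$.

The regular points form a dense open set. Let $\mathcal E(x)$ be the set of pairs of type (c).

**Lemma 5.3.** *If $x\in U$ is regular, then $\dim V_z(U)\le|\mathcal E(x)|$ for all large $|z|$.*

*Proof.* Applying $T_{jk}$ to $\sum w_l=0$ and using (5) gives
$$u_{jk}+u_{kj}=O(|h||u|)\quad\text{at }x. \tag{7}$$
Fix a transversal pair $e=\{j,k\}$. Write $[X_j,X_k]=aX_j+bX_k$ and $F_h=(d\lambda_e+h\,d\mu_e)(X_j,X_k)$. Direct computation gives
$$[P_j,P_k]=h(aP_j+bP_k+F_h).$$
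Applying this to $w_j=-w_k-\sum_{l\ne j,k}w_l$ yields
$$hF_hw_j=-(P_j-hb)P_k\sum_{l\neq j,k}w_l. \tag{8}$$

For any operator $Q$ we have $P_l^3Qw_l=[P_l,[P_l,[P_l,Q]]]w_l$, which is $h^3$ times an operator applied to $w_l$. Apply $S=\prod_{l\neq j,k}P_l^3$ to (8). By (5),
$$SF_hw_j=O(|h|^2|u|)\quad\text{at }x .$$
The symbol of $S$ is nonzero at $\xi_{jk}$ and zero at all other nodes. For type (a), apply (5) to $SF_h$. For type (b), apply it to $SF_h/h$, which near $x$ equals $S\,d\mu_e(X_j,X_k)$. In both cases
$$u_{jk}=O(|h||u|)\quad\text{at }x. \tag{9}$$

Suppose that $u_{jk}(x)=0$ for all $\{j,k\}\in\mathcal E(x)$ with $j<k$. Then (7) and (9) force $u(x)=0$ for small $|h|$. By (5) and Lemma 5.1, $w=0$. ∎

It remains to pass from small discs to $D$. For a transversal pair $e$, consider the equation
$$h\,dy=-(\lambda_e+h\mu_e)\,y. \tag{10}$$
For an operator $Q$, define a function $Q[e]$ on $\overline D$ as follows. Replace each $h\partial_i$ in $Q$, in a fixed order, by $h\partial_i-(\lambda_e+h\mu_e)(\partial_i)$, and apply the result to the constant $1$.

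Every local solution of (10) satisfies $Qy=Q[e]y$. Also $Q[e]=\sigma(Q)(-\lambda_e)+O(h)$ uniformly on $\overline D$. The matrices
$$\Sigma_j=\big(T_{jk}[\{j,l\}]\big)_{k,l}=I+O(h),$$
indexed by the views transversal to $j$, are therefore invertible on all of $\overline D$ for large $|z|$. In particular, the pair relations on any disc are linearly independent for large $|z|$. By analyticity in $z$, they are independent outside a discrete set.

Cover the regular points by countably many discs $U_m$, centred at regular points $x_m$, such that the pairs in $\mathcal E(x_m)$ are compatible on $U_m$. By Lemmas 5.1 and 5.3, their pair relations form a basis of $V_z(U_m)$ outside a discrete set of $z$. Choose one large $z$ outside all these sets.

For $w\in V_z$, define smooth functions on $D$ by $(y_{jk})_k=\Sigma_j^{-1}(u_{jk})_k$. On each $U_m$ these are the components of the expansion of $w$ in pair relations, with $y_{jk}=0$ for pairs outside $\mathcal E(x_m)$. Hence on a dense set,
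$$w_j=\sum_ky_{jk},\qquad y_{jk}=-y_{kj},\qquad y_{jk}\text{ solves (10)},$$
and $y_{jk}\,d\lambda_{\{j,k\}}=y_{jk}\,d\mu_{\{j,k\}}=0$. By continuity all of this holds on $D$. A solution of (10) vanishes either nowhere or identically, so only compatible pairs contribute.

Thus $\dim V_z=|\mathcal E|$ for this $z$. By Lemma 5.1 and the independence of the pair relations, the resonant set is discrete.

In the analytic case $\mathcal E(x)=\mathcal E$ at every regular point. Lemma 5.3 with $U=D$ shows that the resonant set is also bounded, hence finite. ∎

### 5.2 Proof of Theorem 2.2

Let $Q_\theta$ be the orthogonal projection onto the span of the $\overline{\psi^e_\theta}$, taken over $\mathbb C$ when $\iota=i$. Then $Q_\theta K_\theta=0$ for every $\theta$. Non-resonance implies that $Q_{\theta_0}$ projects onto $(\operatorname{ran}K_{\theta_0})^\perp$, and that $Q_\theta$ is smooth near $\theta_0$. So $\tilde i_{\theta_0,f_0}=\|\eta\|^2$ with $\eta=Q_{\theta_0}\dot K_{\theta_0}f_0$. Since $(\psi^e_{\theta_0},\dot K_{\theta_0}f_0)=-\dot m_e(\theta_0)$, part (i) follows.

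*The marginal likelihood.* Let $B_\theta:\mathbb H\to H_2$ be the restriction of $K_\theta$. It is smooth in $\theta$ for the trace norm $\|\cdot\|_1$. Write $\theta=\theta_0+t/\sqrt n$ and
$$S=\sqrt nB_\theta,\quad G=(I+SS^*)^{-1},\quad M=S^*G,\quad L=G\dot B_\theta M,\quad \zeta=\sqrt nB_{\theta_0}f_0 .$$
The operators $G$, $M$ and $MS$ have norm at most $1$. Integrating out $f$ gives the log-likelihood
$$\ell(t)=-\tfrac12\log\det(I+SS^*)+\tfrac12\big\langle\zeta+\dot W,(I-G)(\zeta+\dot W)\big\rangle .$$
For a trace class operator $R$, the form $\langle\dot W,R\dot W\rangle$ is well defined and has $L^2(P)$-norm at most $\sqrt3\|R\|_1$. Since $\partial_tG=-(L+L^*)$,
$$\ell'(t)=\langle\zeta,L\zeta\rangle+\langle\dot W,(L+L^*)\zeta\rangle+\langle\dot W,L\dot W\rangle-\operatorname{tr}(M\dot B_\theta). \tag{11}$$
We have $\zeta=Sf_0+b$, where $b=\sqrt n(B_{\theta_0}-B_\theta)f_0$ has norm at most $C|t|$. Therefore
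$$\|G\zeta\|+\|M\zeta\|\le C(1+|t|),\qquad \mathbb E|\ell'(t)|\le C(1+|t|)^2 . \tag{12}$$

*The local limit.* Fix $t$ and let $n\to\infty$. We have $GQ_\theta=Q_\theta$ and $\|GB_\theta\|\le n^{-1/2}$. The ranges of $Q_{\theta_0}$ and $B_{\theta_0}$ together span a dense subspace, so $G\to Q_{\theta_0}$ strongly. As $M^*M=G-G^2$, also $M\to0$ strongly. Consequently
$$\|M\dot B_\theta\|_1\to0,\qquad\|(G-Q_\theta)\dot B_\theta\|_1\to0 .$$

Differentiating $Q_\theta B_\theta=0$ and using $SM=I-G$, we find
$$L=(G-Q_\theta)\dot B_\theta M-n^{-1/2}\dot Q_\theta(I-G).$$
Hence $\|L\|_1\to0$, and by (12), $L\zeta\to-\dot Q_{\theta_0}B_{\theta_0}f_0=\eta$. Since $b\to-t\dot B_{\theta_0}f_0$, we also get
$$L^*\zeta=M^*(M\dot B_\theta)^*f_0+L^*b\to0,$$
$$\langle\zeta,L\zeta\rangle=\langle f_0,M\dot B_\theta M\zeta\rangle_{\mathbb H}+\langle b,L\zeta\rangle\to-t\|\eta\|^2 .$$
By (11), (12) and dominated convergence,
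$$\ell(t)-\ell(0)\to t\langle\eta,\dot W\rangle-\tfrac12t^2\|\eta\|^2 \tag{13}$$
in probability, locally uniformly in $t$.

*The tails.* Indicating the dependence of $G$ on $t$, write
$$\ell(t)-\ell(0)=-\tfrac12\langle\zeta,G_t\zeta\rangle+\tfrac12\langle\zeta,G_0\zeta\rangle+U(t),$$
$$U(t)=\int_0^t\big\{\langle\dot W,L\dot W\rangle-\operatorname{tr}(M\dot B_\theta)\big\}\,dt'-\langle\dot W,(G_t-G_0)\zeta\rangle .$$
By (12), both $U(t)$ and $U'(t)$ have $L^2(P)$-norm at most $C(1+|t|)$. Sobolev's inequality on unit intervals gives $\mathbb E\sup_{k\le|t|\le k+1}U(t)^2\le C(1+k)^2$. Summing over $k$ shows that $\sup_t|U(t)|/(1+|t|)^{7/4}=O_P(1)$. Also $\langle\zeta,G_0\zeta\rangle\le\|f_0\|^2_{\mathbb H}$. Thus, uniformly over $\theta\in\Theta$,
$$\ell(t)-\ell(0)\le-\tfrac12\langle\zeta,G_t\zeta\rangle+O_P(1)(1+|t|)^{7/4}. \tag{14}$$

Finally, $G_t\ge Q_\theta$, and the hypotheses give $|m(\theta)|\ge c|\theta-\theta_0|$ on $\Theta$. So
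$$\langle\zeta,G_t\zeta\rangle\ge\|Q_\theta\zeta\|^2\ge c'n|m(\theta)|^2\ge c''t^2 .$$
By (13) and (14), the unnormalised posterior density of $t$ converges in $L^1(\mathbb R)$, in probability, to a multiple of the stated Gaussian density in that variable. Normalising proves (ii). ∎

### 5.3 Proof of Theorem 4.1 (i)

We construct a right inverse of $K_\theta$. It is easy to bound at a large imaginary attenuation, and analyticity in $z$ carries a bound to the true value. Unless stated otherwise, constants depend only on $\chi$ and $\Omega$. Put $s_{jk}=|\sin(\varphi_j-\varphi_k)|$, so that $s_{jk}\ge2/N$ for $j\neq k$.

*Step 1: a Fredholm equation.* Let $d(x)=1-|x|^2$ and $a(p)=1-p^2$, and set
$$\rho=\pi^{-1/2}d^{-3/2}e^{-1/d}\,1_D,\qquad\omega=a^{-1/4}e^{-1/(2a)} .$$
On the chord at distance $|p|$ from the origin, substitute $d=a/(1+u^2)$. This shows that the integral of $\rho$ over the chord is $\omega(p)^2$. For $\phi\in L^2(-1,1)^N$, define
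$$E_z\phi=\rho\sum_ke^{zA_k}\frac{\phi_k(p_k)}{\omega(p_k)} .$$
Then, with $z=\iota\theta$,
$$\omega^{-1}K_\theta E_z=I+\mathcal T(z). \tag{15}$$
The diagonal blocks of $\mathcal T(z)$ vanish. In the coordinates $(p,q)=(p_j(x),p_k(x))$, its $(j,k)$ block has kernel $g\,e^{z\Phi}$, where
$$g=\frac{\rho}{s_{jk}\,\omega(p)\,\omega(q)},\qquad\Phi=A_k-A_j .$$
This defines $\mathcal T(z)$ for all $z\in\mathbb C$.

*Step 2: singular values.* We have $a(p_j)=d+(x\cdot v_j)^2\ge d$. Moreover
$$a(p_j)+a(p_k)\ge2d+\tfrac12s_{jk}^2|x|^2\ge2N^{-2},$$
so one of the two terms is at least $N^{-2}$. It follows that
$$g\le Nd^{-3/2}\min\{1,e^{N^2/2-1/(2d)}\}. \tag{16}$$
On a complex ball of radius $cd(x)^2$ about $x\in D$, the reciprocals of $d$, $a(p_j)$ and $a(p_k)$ vary by $O(1)$. So $|g|\le Cg(x)$ there. Cauchy's estimates give, for $|\nu|=l$,
$$|\partial_{p,q}^\nu(ge^{z\Phi})|\le C(CN)^l\,l!\,e^{C|z|}d^{-2l}g. \tag{17}$$
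The kernels thus extend by zero to smooth functions on $\mathbb R^2$. For fixed $l$ and bounded $z$, (16) bounds the right side of (17) by a polynomial in $N$. For all $l$ and $z$, it gives the bound $e^{C(N^2+|z|)}(CNl^3)^l$.

Truncate the Fourier series of the kernels in $p\in[-1,1]$ at frequency $J$, and take $l=\lfloor c(J/N)^{1/3}\rfloor$. This approximates $\mathcal T(z)$ by an operator of rank at most $3NJ$, with error at most $e^{C(N^2+|z|)-l}$. The singular values of $\mathcal T(z)$ therefore satisfy
$$\sigma_m(z)\le\exp\{C(N^2+|z|)-c(m/N^2)^{1/3}\}.$$
Summing,
$$\Lambda(z):=\sum_m\log(1+\sigma_m(z))\le C(N^2+|z|)^5. \tag{18}$$
In particular $\Delta(z)=\det(I+\mathcal T(z))$ is entire. By Weyl's inequality and [5, Theorem V.5.1],
$$|\Delta(z)|\le e^{\Lambda(z)},\qquad\|(I+\mathcal T(z))^{-1}\|\le e^{\Lambda(z)}/|\Delta(z)| . \tag{19}$$

*Step 3: large imaginary attenuation.* We claim that $\|\mathcal T(i\tau)\|\le\frac12$ for $\tau=N^{C_0}$, if $C_0$ is large.

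Since $\partial_q=\pm X_j/s_{jk}$ and $\partial_p=\pm X_k/s_{jk}$,
$$|\Phi_{pq}|=s_{jk}^{-2}\,|(v_j-v_k)\cdot\nabla\chi|\ge|\mathbf e\cdot\nabla\chi|,\qquad \mathbf e=\frac{v_j-v_k}{|v_j-v_k|}.$$
There is $\gamma>0$ such that, uniformly over unit vectors $\mathbf e$,
$$|\{x\in D:|\mathbf e\cdot\nabla\chi(x)|\le\varepsilon\}|\le C\varepsilon^\gamma . \tag{20}$$
Indeed, $\mathbf e\cdot\nabla\chi$ is analytic and not identically zero. Near each point $(x,\mathbf e)$ of $\overline D\times S^1$, some directional derivative of it, possibly of order zero, is therefore bounded away from zero. Van der Corput's lemma states that $|F^{(m)}|\ge1$ on an interval, with $m\ge1$, implies $|\{|F|\le\varepsilon\}|\le C_m\varepsilon^{1/m}$. A finite cover gives (20).

Fix a disc $D'$ with $\overline D\subset D'$ and $\overline{D'}\subset\Omega$. On $D'$, the $(p,q)$-derivatives of $\Phi$ up to order three and of $g$ up to order one are bounded by $N^C$. For $0<\varepsilon<1$, tile $[-1,1]^2$ with at most $N^C\varepsilon^{-2}$ squares. Take them so small that each square meeting the support of $g$ lies over $D'$, and $\Phi_{pq}$ varies on it by at most $\varepsilon$. Discard the other squares.

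By (20), the squares on which $|\Phi_{pq}|<\varepsilon$ somewhere contribute at most $N^C\varepsilon^{\gamma/2}$ in Hilbert–Schmidt norm.

On each remaining square, let $T$ be the restricted operator. The kernel of $TT^*$ is
$$\int g(p,q)g(p',q)e^{i\tau\Psi(q)}\,dq,\qquad\Psi=\Phi(p,\cdot)-\Phi(p',\cdot).$$
Here $|\Psi'|\ge\varepsilon|p-p'|$ and $|\Psi''|\le N^C|p-p'|$. One integration by parts bounds this kernel by $N^C\varepsilon^{-2}(\tau|p-p'|)^{-1}$. It is also bounded by $N^C$. Taking the geometric mean and applying Schur's test gives $\|T\|\le N^C\varepsilon^{-1/2}\tau^{-1/4}$.

Summing over squares and blocks,
$$\|\mathcal T(i\tau)\|\le N^C\big(\varepsilon^{\gamma/2}+\varepsilon^{-5/2}\tau^{-1/4}\big).$$
Choosing first $1/\varepsilon$ and then $\tau$ as large powers of $N$ proves the claim. With (18), it follows that
$$|\Delta(i\tau)|\ge e^{-2\|\mathcal T(i\tau)\|_1}\ge e^{-4\Lambda(i\tau)}\ge e^{-N^C}. \tag{21}$$

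*Step 4: back to the true attenuation.* We use Cartan's estimate [9, Chapter I, Theorem 11]. Let $F$ be holomorphic on $|z|\le2eR$ with $F(0)=1$, and let $0<\epsilon\le1$. Then on $|z|\le R$, outside discs whose radii sum to at most $4\epsilon R$,
$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|z'|\le2eR}|F(z')| .$$
Apply this to $\Delta(i\tau+\cdot)/\Delta(i\tau)$, with $R=2\tau$ and $\epsilon=1/(\tau N^2)$. By (18), (19) and (21),
$$\|(I+\mathcal T(z))^{-1}\|\le e^{N^{C_1}} \tag{22}$$
for $|z|\le\tau$, outside discs whose radii sum to at most $8N^{-2}$.

By the Borel–Cantelli lemma on the line $\iota\mathbb R$, for almost every $\theta_0$ the bound (22) holds at $z_0=\iota\theta_0$ for all large $N$. Discard also the countably many zeros of the determinants. Then (22) holds at $z_0$ for every $N$, up to a factor depending on $\theta_0$.

*Step 5: the source.* Constants may now depend on $\theta_0$, $f_0$ and $\beta$. Set $\kappa=C_1+1$. For $|z-z_0|\le1$ we have $\|\mathcal T(z)-\mathcal T(z_0)\|\le CN^C|z-z_0|$. If $L$ is large and $Le^{N^\kappa}|\theta-\theta_0|\le1$, a Neumann series therefore gives $\|(I+\mathcal T(z))^{-1}\|\le Ce^{N^{C_1}}$. Put
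$$r=\omega^{-1}(K_{\theta_0}-K_\theta)f_0,\qquad\phi=(I+\mathcal T(z))^{-1}r,\qquad f_\theta=f_0+E_z\phi .$$
By (15), $K_\theta f_\theta=K_{\theta_0}f_0$. All these functions are real when $\iota=1$.

Since $f_0$ has compact support in $D$, each $r_j$ is smooth, with $\|r_j\|_{C^\beta}\le C|\theta-\theta_0|$. The identity $\phi=r-\mathcal T(z)\phi$ and (17) show that $\phi$ is smooth, with
$$\|\phi_j\|_{C^\beta}\le CN^Ce^{N^{C_1}}|\theta-\theta_0| .$$
Finally $\rho/\omega(p_k)\le d^{-3/2}e^{-1/(2d)}$. The Cauchy estimates of Step 2 show that this function is smooth on $\mathbb R^2$, with bounds independent of $N$ and $k$. Hence $f_\theta$ is smooth, and the claimed bound follows on enlarging $L$. ∎

### 5.4 Proof of Theorem 4.1 (ii) and (iii)

For $\delta\le1$, part (i) gives two admissible parameters with the same data distribution whose values of $\theta$ differ by $\delta L^{-1}e^{-N^\kappa}$. This proves the lower bound.

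For the upper bound, expand $A=\sum_k\hat A_k(x)e^{ik\varphi}$ and set
$$A^+=2\sum_{k>0\text{ odd}}\hat A_ke^{ik\varphi},\qquad A^\circ=A-A^+ .$$
Both functions extend holomorphically in $\varphi$ to a fixed strip, with bounds uniform in $x\in\overline D$. In complex notation,
$$v\cdot\nabla=e^{i\varphi}\partial+e^{-i\varphi}\bar\partial,\qquad\hat A_1(x)=\frac1{2\pi}\int_\Omega\frac{\chi(y)}{x-y}\,dy,$$
so $2\bar\partial\hat A_1=\chi$. The equation $v\cdot\nabla A=\chi$ gives $\partial\hat A_{k-1}+\bar\partial\hat A_{k+1}=0$ for $k\neq0$. Hence $v\cdot\nabla A^+=\chi$, and $A^\circ$ depends only on $p=x\cdot v^\perp$ and $\varphi$.

Define $\psi_{\vartheta,j}(p)=N^{-1/2}\exp\{i\varphi_j+\iota\vartheta A^\circ(p,\varphi_j)\}$. The trapezoidal rule has exponentially small error for analytic periodic functions. So, for bounded $\vartheta$ and $\theta$,
$$(\psi_\vartheta,N^{-1/2}K_\theta f)=m(\vartheta;\theta,f)+O(e^{-cN}\|f\|_{L^2}), \tag{23}$$
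where
$$m(\vartheta;\theta,f)=\frac1{2\pi}\int_D\int_0^{2\pi}f(x)\,e^{i\varphi+\iota(\vartheta-\theta)A^\circ-\iota\theta A^+}\,d\varphi\,dx .$$
The function $e^{i\varphi-\iota\theta A^+}$ has only positive frequencies, so $m(\theta;\theta,f)=0$. The derivative in $\vartheta$ at $\vartheta=\theta$ is $\iota\int fq_\theta$, with
$$q_\theta=\frac1{2\pi}\int_0^{2\pi}A^\circ e^{i\varphi-\iota\theta A^+}\,d\varphi .$$
Now $q_0=\hat A_{-1}$ satisfies $2\partial q_0=\chi\ne0$. By analyticity, $q_\theta\not\equiv0$ outside a discrete set of $\theta$. If $\int f_0q_{\theta_0}\ne0$ and $\delta$ is small, then
$$|m(\vartheta;\theta,f)|\ge c'|\vartheta-\theta| \tag{24}$$
for all admissible $(\theta,f)$ and all $|\vartheta-\theta_0|\le\delta$.

Let $\hat\theta$ minimise $|(\psi_\vartheta,Y^{(n)})|$ over this interval. The norms of $\psi_\vartheta$ and $\partial_\vartheta\psi_\vartheta$ are bounded uniformly in $N$, so $\mathbb E\sup_\vartheta|(\psi_\vartheta,\dot W)|\le C$. By (24),
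$$c'|\hat\theta-\theta|\le2\sup_\vartheta|(\psi_\vartheta,Y^{(n)})-m(\vartheta;\theta,f)| .$$
Taking expectations and using (23) proves (ii).

For (iii), use the notation of Section 5.2 with $N^{-1/2}K_\theta$ in place of $K_\theta$. The bounds (12) and (14) used only $f_0\in\mathbb H$ and $\sup_\theta\|\dot B_\theta\|_1\le C$, so they hold uniformly in $N$. For every $y\in H_2$, the Cauchy–Schwarz inequality gives
$$\langle y,\zeta\rangle^2\le\big(\|y\|^2+n\|B_\theta^*y\|^2\big)\langle\zeta,G_t\zeta\rangle .$$
Let $y$ represent the real or the imaginary part of the functional $(\psi_\theta,\cdot)$. Since $ne^{-2cN}\le1$, the first factor on the right is bounded, by (23). By (23) and (24), $|(\psi_\theta,\zeta)|\ge c'|t|-C$. Hence $\langle\zeta,G_t\zeta\rangle\ge c''t^2-C$.

Now (14) bounds the tails of the unnormalised posterior density of $t$. By (12), $\sup_{|t|\le1}|\ell(t)-\ell(0)|=O_P(1)$, which bounds its total mass from below. The posterior of $t=\sqrt n(\theta-\theta_0)$ is therefore tight in probability. ∎

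## References

1. V. Aguilar and P. Kuchment. Range conditions for the multidimensional exponential X-ray transform. *Inverse Problems* 11 (1995).
2. I. Castillo. A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152 (2012).
3. S. Dyatlov and M. Zworski. *Mathematical Theory of Scattering Resonances*. AMS, 2019.
4. O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.* 103 (1981).
5. I. Gohberg and M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.
6. A. Hertle. The identification problem for the constantly attenuated Radon transform. *Math. Z.* 197 (1988).
7. L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11 (1973).
8. R. Huber, R. Clackdoyle and L. Desbat. Determination of range conditions for general projection pair operators. arXiv:2510.07480, 2025.
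9. B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.
10. A. Magra and A. van der Vaart. Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901, 2026.
11. C. Mennessier, F. Noo, R. Clackdoyle, G. Bal and L. Desbat. Attenuation correction in SPECT using consistency conditions for the exponential ray transform. *Phys. Med. Biol.* 44 (1999).
12. F. Natterer. Computerized tomography with unknown sources. *SIAM J. Appl. Math.* 43 (1983).
13. R. G. Novikov. On the range characterization for the two-dimensional attenuated X-ray transformation. *Inverse Problems* 18 (2002).
14. J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
15. D. C. Solmon. The identification problem for the exponential Radon transform. *Math. Methods Appl. Sci.* 18 (1995).
16. P. Stefanov. The identification problem for the attenuated X-ray transform. *Amer. J. Math.* 136 (2014).
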